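# A SHARP THRESHOLD FOR THE ITERATION COMPLEXITY OF REGULARIZED HOMOTOPY TRAJECTORIES FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Zhao and Li introduced a continuation trajectory for complementarity problems in which the homotopy parameter $\theta$ is coupled with a Tikhonov parameter $\phi(\theta)$, and asked whether it can be followed in polynomially many iterations. We answer this question for solvable problems with a continuously differentiable $P_*$-function satisfying a scaled Lipschitz condition, a class that contains all solvable sufficient linear complementarity problems. A bound polynomial in the dimension $n$, the norm of a solution $x^*$, the constants of the class and the logarithm of the accuracy holds if and only if $\phi(\theta)/\theta$ is bounded by a power of $\log(1/\theta)$ as $\theta\to0$. Necessity holds already for linear programs, and for every method that moves along polynomial arcs in a wide neighborhood of the trajectory. In particular, the choice $\phi(\theta)=\theta^p$ with $p<1$, proposed for reaching the least 2-norm solution, requires exponentially many steps in the worst case. For monotone problems in the class and fixed $p\ge1$, the number of Newton steps per digit of accuracy is of order $\sqrt{n+\|x^*\|^2}$. The same holds for $\phi\equiv0$, the classical infeasible central path; under the customary bound on the size of a solution, this replaces the factor $n$ of the known estimates by $\sqrt n$. With $\phi(\theta)=\theta$ and a normalized function, the square-root order extends to $P_*$ problems.

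**1. Introduction.** Throughout, $\|\cdot\|$ is the 2-norm, $e$ is the vector of ones, $X=\mathrm{diag}(x)$, $[x]_+$ is the positive part of $x$, and $u\circ v$ is the componentwise product. Given $f:R^n\to R^n$, the complementarity problem CP($f$) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

In order to dispense with strict feasibility, Zhao and Li (2001) studied the system

$$Xy=\theta a,\qquad y=(1-\theta)(f(x)+\phi(\theta)x)+\theta b,\qquad (x,y)>0,\tag{1}$$

where $a>0$ and $\theta\in(0,1)$. With $s=y/(1-\theta)$, it becomes

$$Xs=ta,\qquad s=f(x)+\mu x+tb,\qquad\text{where } t=\frac{\theta}{1-\theta},\quad \mu=\phi(\theta).\tag{2}$$

We call a continuous nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ a *schedule*. It is *strict* if it is strictly increasing, as Zhao and Li require. They proved that for continuous $P_0$-functions the solutions of (1) form a continuous trajectory. For solvable monotone problems it converges to the least 2-norm solution when $\theta/\phi(\theta)\to0$, their example being $\phi(\theta)=\theta^p$ with $0<p<1$. A path of this kind was applied to linear programs in Zhao and Li (2002). The 2001 paper closes with a Newton framework for following the trajectory and leaves its polynomial iteration complexity open.

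We study this problem under the following assumption.

CONDITION 1.1.

(a) $f$ is a continuously differentiable $P_*$-function with constant $\tau\ge0$ (Definition 2.1).

(b) There is $L\ge0$ such that, whenever $x>0$ and $\|X^{-1}d\|\le1/2$,
$$\|X(f(x+d)-f(x)-f'(x)d)\|\le L\,|d^Tf'(x)d|.$$

(c) CP($f$) has a solution $x^*$. We put $N=n+\|x^*\|^2$.

Part (b) is the scaled Lipschitz condition of Zhu (1992), and affine maps satisfy it with $L=0$. Neither a strictly feasible point nor a bounded solution set is assumed. Analyses of infeasible-start methods customarily suppose that a bound $\|x^*\|_\infty\le\zeta$ is known. Replacing $f(x)$ by $f(\zeta x)$ then gives $N\le2n$ without changing $\tau$ or $L$.

For $\phi\equiv0$, System (2) defines the trajectory of Kojima, Megiddo, and Noma (1991), now called the infeasible central path. The feasible central path of a monotone linear problem can be followed in $O(\sqrt n\log(1/\varepsilon))$ iterations. For the infeasible one, the best bounds known to us are of order $n\log(1/\varepsilon)$. See Mizuno (1994) and Roos (2006) for linear programs, Potra (1996) for monotone linear problems, and Potra and Sheng (1997) for $P_*$-matrices. Roos conjectured a uniform estimate along the path that would have reduced $n$ to $\sqrt n$, but Gu and Roos (2010) disproved it.

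The order $\sqrt n$ can be recovered by passing to a larger problem. One uses either a homogeneous model, in the monotone case (Ye, Todd, and Mizuno 1994, Andersen and Ye 1999), or an artificial problem with large constants (Kojima, Megiddo, Noma, and Yoshise 1991). Recent work on $P_*$-matrices improves the dependence on $\tau$ (E.-Nagy and Végh 2026, Ma, Végh, and Vladu 2026), which we do not try to optimize.

At the other extreme, $t=0$ in (2) gives the Tikhonov trajectory. Exact regularization paths may have exponentially many pieces (Gärtner, Jaggi, and Maria 2012, Mairal and Yu 2012). For approximate paths, Mairal and Yu (2012) and Giesen et al. (2012) give bounds of order $1/\sqrt\varepsilon$, the latter with a matching lower bound for piecewise constant approximations.

The trajectory (1) lies between these extremes, and so we ask: *For which schedules can it be followed in polynomially many steps, and how many are needed?* Our answer has three parts.

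(i) A strict schedule admits a polynomial bound if and only if $\phi(\theta)=O(\theta\log^k(1/\theta))$ for some $k$ (Theorem 6.1). For $\phi(\theta)=\theta^p$ with $p<1$, reaching $\theta=\varepsilon$ costs $\varepsilon^{-(1-p)/2}$ steps, up to logarithmic factors, on certain linear programs with $O(\log(1/\varepsilon))$ variables. No problem satisfying Condition 1.1 requires a larger exponent.

(ii) For monotone problems satisfying Condition 1.1, and for $\phi\equiv0$ or $\phi(\theta)=\theta^p$ with fixed $p\ge1$, it suffices to take $O((1+L)\sqrt N\log(t_0/\varepsilon))$ Newton steps, where $t_0=2+2\|f(e)\|_\infty$ (Theorem 4.2). Thus the classical infeasible central path itself has the square-root complexity.

(iii) Under Condition 1.1, with $f$ scaled so that $\|f(e)\|_\infty\le1$, the schedule $\phi(\theta)=\theta$ needs $O((1+L)(1+\tau)^{3/2}\sqrt N\log(1/\varepsilon))$ steps (Theorem 4.1). No larger problem is formed.

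Several ideas come from earlier work. The proof of (ii) allows some steps to be very short and bounds their number by a telescoping sum and the Cauchy–Schwarz inequality. Nesterov and Nemirovski (2008) estimate lengths of primal central paths in this manner. The schedule in (iii) corresponds to adding a quadratic term to the barrier, as Nesterov and Vial (2004) do in convex optimization. The linear programs in (i) use repeated folding, as in Klee and Minty (1972), Ben-Tal and Nemirovski (2001), and Yarotsky (2017). Counting the segments of curves in a wide neighborhood follows Allamigeon et al. (2018).

Section 2 contains definitions and an a priori estimate. The algorithm is given in §3 and its iterations are counted in §4. The lower bound is proved in §5. In §6 we derive the threshold, give examples, and show how the least 2-norm solution can still be approximated quickly. Section 7 concludes.

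**2. Preliminaries.** We write $\lambda=1+\tau$.

DEFINITION 2.1. The map $f$ is a $P_*$-function with constant $\tau$ if, for all $x,x'$, the vector $\pi=(x-x')\circ(f(x)-f(x'))$ satisfies

$$e^T\pi\ge-\tau\,e^T[\pi]_+ .\tag{3}$$

The case $\tau=0$ is monotonicity. If $f$ is differentiable, passing to the limit shows that $\pi=d\circ f'(x)d$ also satisfies (3), for all $x$ and $d$.

LEMMA 2.1. *Let $\pi$ satisfy* (3), *and let $\pi\le\pi'-\pi''$ with $\pi',\pi''\ge0$. Then $e^T\pi''\le\lambda e^T\pi'$ and $|e^T\pi|\le\lambda e^T\pi'$.*

PROOF. Since $[\pi]_+\le\pi'$, we have $-\tau e^T\pi'\le e^T\pi\le e^T\pi'-e^T\pi''$. Both claims follow. $\square$

Taking $\pi'=0$ shows that the sum of $f'(x)$ and a positive diagonal matrix is nonsingular.

We fix the starting data as follows:

$$t_0=2+2\|f(e)\|_\infty,\qquad \theta_0=\frac{t_0}{1+t_0},\qquad a=e,\qquad b=e-\frac{f(e)+\phi(\theta_0)e}{t_0}.\tag{4}$$

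Then $\frac12e\le b\le\frac32e$, and $(x,s)=(e,t_0e)$ solves (2) at $\theta=\theta_0$. For $\phi\equiv0$, System (2) is the infeasible central path through this point. Put

$$\delta=\frac1{160\lambda(1+L)}.$$

We say that $x>0$ is *centered* for $(t,\mu)$ if $s=f(x)+\mu x+tb$ satisfies $\|Xs/t-e\|\le\delta$. In that case $s>0$.

LEMMA 2.2. *Let Condition* 1.1 *hold, and let $x$ be centered for $(t,\mu)$, where $t>0$ and $\mu\ge0$. Then*

$$\frac\mu t\|x\|^2+2b^Tx\le\lambda\Big(6N+\frac\mu t\|x^*\|^2\Big).\tag{5}$$

*Consequently:*

(a) *if $\mu\le t$, then $(\mu/t)\|x\|^2\le7\lambda N$ and $\|x\|\le2b^Tx\le7\lambda N$;*

(b) *if $\mu\ge t/5$, then $\|x\|\le6\sqrt{\lambda N}$.*

PROOF. We have $(x_i-x_i^*)(s_i-f_i(x^*))\le x_is_i\le2t$. Substituting $f(x)=s-\mu x-tb$ gives

$$(x_i-x_i^*)(f_i(x)-f_i(x^*))\le\Big(2t+tb_ix_i^*+\frac\mu2(x_i^*)^2\Big)-\Big(tb_ix_i+\frac\mu2x_i^2\Big).$$

Also $b^Tx^*\le\frac32\sqrt n\,\|x^*\|\le N$. Lemma 2.1 now yields (5). Parts (a) and (b) follow from (5), $\|x^*\|^2\le N$ and $b\ge e/2$. $\square$

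The lower bound will apply to a very permissive notion of following the trajectory.

DEFINITION 2.2. For $\kappa\ge1$, let $\mathcal N_\kappa$ be the set of pairs $(x,\theta)\in R^n_+\times(0,1)$ for which some $s\ge0$ satisfies

$$x^Ts\le\kappa\theta,\qquad \|s-f(x)-\phi(\theta)x\|\le\kappa\theta.$$

A *$(\kappa,D)$-tracking down to $\varepsilon$ with $K$ pieces* is a continuous curve $(x(\alpha),\theta(\alpha))\in\mathcal N_\kappa$, $0\le\alpha\le K$, such that $\theta(0)=1/2$, $\theta(K)=\varepsilon$, and $x(\cdot)$ is polynomial of degree at most $D$ on each interval $[j-1,j]$.

No lower bound on the products $x_is_i$ is imposed, and $\theta(\cdot)$ need not be monotone. For $\theta\le1/2$, the set $\mathcal N_\kappa$ contains the trajectories (1) for all $(a,b)$ with $e^Ta\le\kappa/2$ and $\|b\|\le\kappa/2$. The definition therefore allows long steps, higher-order predictors, and changes of $(a,b)$ along the way.

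**3. A path-following algorithm and its basic properties.** In this section Condition 1.1 is assumed. Let $x$ be centered for the pair $(t,\mu)$ belonging to $\theta$, and let $(t',\mu')$ belong to a target value $\theta'\le\theta$. Linearizing (2) at the current point gives the Newton equation

$$\big(f'(x)+\mu I+X^{-1}S\big)d=t'X^{-1}e-\big(f(x)+\mu'x+t'b\big),\tag{6}$$

where $S=\mathrm{diag}(s)$. Its matrix is nonsingular and does not depend on $\theta'$. Define

$$\sigma=1-\frac{t'}t,\qquad w=\frac{Xs}t,\qquad g=(1-\sigma)e-w,\qquad c=\frac{\mu-\mu'}{\sqrt{\mu t}}\,x,$$

$$u=X^{-1}d,\qquad v=\sqrt{\frac\mu t}\,d,\qquad \pi=\frac{d\circ f'(x)d}t,\qquad Q=\|u\|^2+\|v\|^2+|e^T\pi|,$$

with $c=0$ if $\mu=0$. Multiplying the $i$th equation of (6) by $d_i/t$, we obtain

$$\pi_i+w_iu_i^2+v_i^2=g_iu_i+c_iv_i+\sigma b_id_i.\tag{7}$$

The target is restricted by three inequalities:

$$\sigma\sqrt n\le\delta,\qquad \|c\|\le\delta,\qquad Q\le48\lambda\delta^2.\tag{8}$$

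ALGORITHM 3.1. Let $\varepsilon\in(0,1/2)$ be given.

(a) Start with $x=e$ and $\theta=\theta_0$.

(b) Decrease $\theta'$ from $\theta$ until one of the inequalities (8) becomes an equality or $\theta'=\varepsilon$.

(c) Replace $(x,\theta)$ by $(x+d,\theta')$, and recompute $s=f(x)+\mu x+tb$. Stop if $\theta=\varepsilon$; otherwise return to (b).

Since $d$ is affine in $(t',\mu')$, an iteration needs one Jacobian, one factorization and a scalar search. We count iterations in exact arithmetic. The algorithm does not use $x^*$.

LEMMA 3.1. *Suppose that the first two inequalities in* (8) *hold. Let*
$$B=\min\{\|Xb\|,\sqrt{t/\mu}\,\|b\|\},$$
*the second term being $+\infty$ if $\mu=0$.*

(a) *We have $Q\le3\lambda(3\delta+\sigma B)^2$. In particular, $Q=48\lambda\delta^2$ implies $\sigma B\ge\delta$.*

(b) *If $f$ is monotone, then $\sigma b^Td\ge Q/2-9\delta^2$.*

PROOF. We have $\|g\|\le2\delta$, so $\|(g,c)\|\le3\delta$. Also $w\ge\frac34e$.

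(a) The last term of (7) equals $(\sigma x_ib_i)u_i$. If $\mu>0$, it also equals $(\sigma\sqrt{t/\mu}\,b_i)v_i$. Hence the right-hand side of (7) can be written as $\tilde g_iu_i+\tilde c_iv_i$, where $E:=\|(\tilde g,\tilde c)\|^2\le(3\delta+\sigma B)^2$. It follows that

$$\pi_i\le(\tilde g_i^2+\tilde c_i^2)-\tfrac12(u_i^2+v_i^2).$$

By Lemma 2.1, $\|u\|^2+\|v\|^2\le2\lambda E$ and $|e^T\pi|\le\lambda E$.

(b) Here $e^T\pi\ge0$. Summing (7) gives

$$\sigma b^Td\ge\tfrac34Q-3\delta\sqrt Q\ge\tfrac12Q-9\delta^2.\qquad\square$$

By Part (a), all three inequalities (8) are strict at $\theta'=\theta$. Their left-hand sides are continuous in $\theta'$, so Step (b) of the algorithm produces some $\theta'<\theta$. The next result shows that the algorithm can be continued.

LEMMA 3.2. *Suppose that* (8) *holds. For $\alpha\in[0,1]$ put*
$$x_\alpha=x+\alpha d,\qquad t_\alpha=t+\alpha(t'-t),\qquad \mu_\alpha=\mu+\alpha(\mu'-\mu).$$
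*Then $x_\alpha$ is centered for $(t_\alpha,\mu_\alpha)$.*

PROOF. Since $\|u\|\le\sqrt Q\le7\sqrt\lambda\,\delta<1/2$, we have $x_\alpha>0$. Let $s_\alpha=f(x_\alpha)+\mu_\alpha x_\alpha+t_\alpha b$ and $r_\alpha=f(x_\alpha)-f(x)-\alpha f'(x)d$. By (6),

$$Xs_\alpha/t=w+\alpha(g-w\circ u)+Xr_\alpha/t-\alpha^2c\circ v.$$

Multiplying componentwise by $e+\alpha u$ gives

$$\frac{x_\alpha\circ s_\alpha-t_\alpha e}{t}=(1-\alpha)(w-e)+\alpha^2u\circ(g-w\circ u)+(e+\alpha u)\circ\Big(\frac{Xr_\alpha}t-\alpha^2c\circ v\Big).$$

Condition 1.1(b) gives $\|Xr_\alpha\|/t\le\alpha^2LQ$. Thus the sum of the last two terms has norm at most $\alpha^2$ times

$$2\delta\|u\|+\tfrac54\|u\|^2+\tfrac32(LQ+\delta\|v\|)\le\tfrac52\delta\sqrt Q+\big(\tfrac54+\tfrac32L\big)Q\le78(1+L)\lambda\delta^2\le\frac\delta2 .$$

Therefore $\|x_\alpha\circ s_\alpha-t_\alpha e\|\le(1-\alpha/2)\delta t\le\delta t_\alpha$, because $\sigma\le1/2$. $\square$

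COROLLARY 3.1. *If $\phi$ is strict and Algorithm* 3.1 *stops after $K$ iterations, then there is a $(4n,1)$-tracking down to $\varepsilon$ with at most $K$ pieces.*

PROOF. On each segment put $\theta_\alpha=\phi^{-1}(\mu_\alpha)\in[\theta',\theta]$. Along the whole polygon this parameter decreases continuously from $\theta_0>1/2$ to $\varepsilon$. Keep the part where $\theta_\alpha\le1/2$. There $t_\alpha\le t'/(1-\sigma)\le2.1\,\theta_\alpha$. Hence $x_\alpha^Ts_\alpha\le(1+\delta)nt_\alpha\le4n\theta_\alpha$ and $\|t_\alpha b\|\le4n\theta_\alpha$. $\square$

**4. Upper bounds on the number of iterations.** Put $T=\log(t_0/\varepsilon)$, so that $T>1$. The cost of a schedule is measured by the Stieltjes integral

$$\Lambda(\varepsilon)=\int_\varepsilon^1\frac{d\sqrt{\phi(\theta)}}{\sqrt\theta}\le1+\frac12\int_\varepsilon^1\sqrt{\frac{\phi(\theta)}\theta}\,\frac{d\theta}\theta,\tag{9}$$

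where the inequality follows by integration by parts.

THEOREM 4.1. *Let Condition* 1.1 *hold.*

(a) *For every schedule, Algorithm* 3.1 *stops after at most*
$$1+14\,\delta^{-1}\lambda N\,(T+\Lambda(\varepsilon))$$
*iterations.*

(b) *If $\|f(e)\|_\infty\le1$ and $\phi(\theta)\ge\theta$ for all $\theta$, it stops after at most*
$$1+12\,\delta^{-1}\sqrt{\lambda N}\,(T+\Lambda(\varepsilon))$$
*iterations. For $\phi(\theta)=\theta$ this is $O((1+L)(1+\tau)^{3/2}\sqrt N\log(1/\varepsilon))$.*

*In both cases the final pair $(x,s)>0$ satisfies*
$$x^Ts\le4n\varepsilon,\qquad \|s-f(x)\|\le7\lambda N\phi(\varepsilon)+3\sqrt n\,\varepsilon .$$

PROOF. Call an iteration with $\theta'>\varepsilon$ *of type* 1, 2 or 3, according to the first inequality in (8) that is tight. Take any finite initial sequence of such iterations, and let $K_j$ be the number of type $j$. Since $\sigma\le\log(t/t')$, the step lengths satisfy

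$$\sum_k\sigma_k\le T.\tag{10}$$

Hence $K_1\le\sqrt n\,T/\delta$. In an iteration of type 2,

$$\delta=\frac{\mu-\mu'}{\sqrt{\mu t}}\|x\|\le2\|x\|\frac{\sqrt\mu-\sqrt{\mu'}}{\sqrt t}\le2\|x\|\int_{\theta'}^\theta\frac{d\sqrt{\phi(\vartheta)}}{\sqrt\vartheta}.$$

In an iteration of type 3, $\sigma\ge\delta/B$ by Lemma 3.1(a). Consequently

$$K_2\le2\delta^{-1}\Lambda(\varepsilon)\max_k\|x^k\|,\qquad K_3\le\delta^{-1}T\max_kB_k .$$

If $\mu\le t$, Lemma 2.2 gives $\|x\|\le7\lambda N$ and $B\le b^Tx\le4\lambda N$. If $\mu\ge t/5$, it gives $\|x\|\le6\sqrt{\lambda N}$, while $B\le\sqrt5\,\|b\|\le4\sqrt n$. One of these cases always occurs, which proves (a).

In (b) we have $t\le t_0\le4$, so $t=(1+t)\theta\le5\mu$, and the second case applies throughout. For $\phi(\theta)=\theta$ we have $\Lambda(\varepsilon)=\frac12\log(1/\varepsilon)$.

Finally, the last iterate is centered, with $t\le2\varepsilon$ and $\|x\|\le7\lambda N$. This gives the last assertion. $\square$

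The requirement $\|f(e)\|_\infty\le1$ is met by multiplying $f$ by a positive constant, which changes neither $\tau$, $L$ nor the solutions.

For $\phi\equiv0$, Part (a) gives the familiar bound that is linear in $n$. It comes from the iterations of type 3, in which $\sigma$ is only known to be at least of order $1/N$. For monotone maps such iterations cannot be frequent, because each increases the bounded quantity $b^Tx$ by an amount of order $1/\sigma$.

THEOREM 4.2. *Let Condition* 1.1 *hold with $\tau=0$. Let $\phi(\theta)=\theta^p$ with $p\ge1$, or let $\phi\equiv0$ and put $p=1$. Then Algorithm* 3.1 *stops after at most*

$$1+800\,p\,(1+L)\sqrt N\,\log(t_0/\varepsilon)$$

*iterations.*

PROOF. We keep the notation of the preceding proof. Here $\mu\le\theta\le t$, so Lemma 2.2(a) applies to all iterates. Put $\sigma_*=\delta/(p\sqrt{7N})$.

An iteration of type 1 has $\sigma=\delta/\sqrt n\ge\sigma_*$. Type 2 does not occur if $\phi\equiv0$. For $\phi(\theta)=\theta^p$, the inequality $t'/t\le\theta'/\theta$ gives $1-\mu'/\mu\le p\sigma$. An iteration of type 2 therefore has

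$$\delta=\Big(1-\frac{\mu'}\mu\Big)\sqrt{\frac\mu t}\,\|x\|\le p\sigma\sqrt{7N},$$

and again $\sigma\ge\sigma_*$. By (10), $K_1+K_2\le T/\sigma_*$.

By Lemma 3.1(b),

$$b^Td\ge-\frac{9\delta^2}{\sigma_*}\quad\text{for types 1 and 2},\qquad b^Td\ge\frac{15\delta^2}\sigma\quad\text{for type 3}.$$

The sum of $b^Td$ over the iterations considered is the total change of $b^Tx$. Since $0<b^Tx\le7N/2$ at every iterate,

$$15\delta^2\sum_{\text{type 3}}\frac1{\sigma_k}\le\frac72N+\frac{9\delta^2T}{\sigma_*^2}=\frac72N+63p^2NT\le75p^2NT.$$

The Cauchy–Schwarz inequality and (10) now give

$$K_3^2\le\Big(\sum_{\text{type 3}}\sigma_k\Big)\Big(\sum_{\text{type 3}}\frac1{\sigma_k}\Big)\le\frac{5p^2NT^2}{\delta^2}.$$

Thus $K_1+K_2+K_3\le(\sqrt7+\sqrt5)\,p\sqrt N\,T/\delta\le800\,p(1+L)\sqrt N\,T$. $\square$

COROLLARY 4.1. *Let $f(x)=Mx+q$ with $M$ positive semidefinite, not necessarily symmetric. Suppose that* CP($f$) *has a solution with $\|x^*\|_\infty\le1$. Then Algorithm* 3.1 *with $\phi\equiv0$ follows the infeasible central path through $(e,t_0e)$ down to $\theta=\varepsilon$ in $O(\sqrt n\log(t_0/\varepsilon))$ full Newton steps.*

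This is compatible with the counterexample of Gu and Roos (2010), since the proof bounds only the average step length.

**5. A lower bound for linear programs.** The optimality conditions of the linear program $\min\{\hat c^T\xi:A\xi\ge\hat b,\ \xi\ge0\}$ form the monotone problem CP($f$) with

$$x=(\xi,\eta),\qquad f(x)=(\hat c-A^T\eta,\ A\xi-\hat b).\tag{11}$$

We show that the quantity integrated in (9) is an actual cost for such problems.

THEOREM 5.1. *Let $\phi$ be a strict schedule, let $\kappa\ge1$ and $0<\varepsilon<\theta_+\le1/2$, and suppose that*

$$G:=\frac{\sqrt{\phi(\theta_+)}-\sqrt{\phi(\varepsilon)}}{\sqrt{\kappa\theta_+}}\ge2^{11}.$$

*Then there is a problem of the form* (11) *with the following properties.*

(a) *Its dimension satisfies $n\le\frac32\log_2(1/\varepsilon)$. Its data are rational numbers with $O(\log(1/\varepsilon))$ bits each, the constant being absolute. It has a solution with $\|x^*\|_\infty\le1$ and $\|x^*\|\le2$.*

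(b) *Every $(\kappa,D)$-tracking down to $\varepsilon$ with $K$ pieces satisfies $KD\ge2^{(n-2)/3}>2^{-11}G$.*

In the problem to be constructed, the decrease of $\mu$ moves one variable across an interval, and the other variables fold this interval repeatedly. Put

$$\omega=\kappa\theta_+,\qquad \mu_+=\phi(\theta_+),\qquad \mu_-=\max\{\phi(\varepsilon),\mu_+/4\},$$

$$\theta_-=\phi^{-1}(\mu_-),\qquad \Delta=\sqrt{\mu_+}-\sqrt{\mu_-}.$$

Then $G\sqrt\omega/2\le\Delta\le\sqrt{\mu_-}\le1$. Let $h$ and $r$ be the integer powers of two with

$$4\sqrt\omega\le h<8\sqrt\omega,\qquad \sqrt{\mu_-}/2<r\le\sqrt{\mu_-}.$$

Let $m$ be the largest integer with $H:=2^mh\le\Delta/64$. Then

$$1\le2^{-11}G<2^m\le\frac1{256\sqrt\varepsilon},\qquad \omega\le\frac{\mu_-}2,\qquad h\le r.\tag{12}$$

Moreover,

$$\frac{r^3}{\mu_-}-\frac{r^3}{\mu_+}\ge\frac\Delta8\cdot\frac{\sqrt{\mu_-}\,(\sqrt{\mu_+}+\sqrt{\mu_-})}{\mu_+}\ge\frac{3\Delta}{32}\ge6H .$$

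Hence there is an integer multiple $\beta$ of $h$ such that

$$\frac{r^3}{\mu_+}+2H\le\beta,\qquad \beta+H\le\frac{r^3}{\mu_-}-2H\le r.\tag{13}$$

Let $n=3m+2$, let $W$ be the power of two with $2n/\omega\le W<4n/\omega$, and put $h_j=2^{m-j}h$. For variables $\xi_0,\dots,\xi_m\ge0$, write

$$z_0=r\xi_0-\beta,\qquad z_j=W\xi_j\quad(1\le j\le m).$$

The linear program is

$$\begin{aligned}\text{minimize}\quad&-r^2\xi_0+\sum_{j=1}^mh_jz_j\\ \text{subject to}\quad&W(z_j-z_{j-1}+h_j)\ge0,\quad W(z_j+z_{j-1}-h_j)\ge0\quad(1\le j\le m),\\&W(1-\xi_0)\ge0.\end{aligned}\tag{14}$$

It has $m+1$ variables and $2m+1$ constraints, so (11) has dimension $n$. Define

$$F_0(z)=z,\qquad F_j(z)=|F_{j-1}(z)-h_j|,\qquad V(z)=\sum_{j=1}^mh_jF_j(z).$$

The function $V$ is Lipschitz with constant $H$. For $\zeta\in[0,1]$, let $\xi(\zeta)$ be the feasible point with $\xi_0=\zeta$ and $z_j=F_j(r\zeta-\beta)$. Since $|r\zeta-\beta|\le1$ and $H\le1$, its components with $j\ge1$ are at most $2/W\le1/n$.

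LEMMA 5.1. *For any $z_0,\dots,z_m$, put $l_j=z_j-|z_{j-1}-h_j|$. Then $|z_m-F_m(z_0)|\le\sum_j|l_j|$, and*

$$\sum_{j=1}^mh_jz_j\ge V(z_0)+h\sum_{j=1}^m|l_j|-2\sum_{j=1}^mh_j[-l_j]_+ .$$

PROOF. We have $|z_j-F_j(z_0)-l_j|\le|z_{j-1}-F_{j-1}(z_0)|$. By induction, the right-hand side is at most $\sum_{i<j}|l_i|$. This gives the first claim, and also

$$z_j-F_j(z_0)\ge l_j-\sum_{i<j}|l_i|.$$

Multiply by $h_j$, sum over $j$, and use $\sum_{j>i}h_j=h_i-h$. $\square$

LEMMA 5.2. *The complementarity problem belonging to* (14) *has a solution with $\|x^*\|_\infty\le1$ and $\|x^*\|\le2$.*

PROOF. Program (14) is feasible and bounded below, so it has a primal–dual solution $(\xi,\eta)$. By Lemma 5.1, $\xi=\xi(\zeta)$ for some $\zeta\in[0,1]$.

Let $\nu_j$ be $W$ times the sum of the two multipliers at level $j$, and put $\nu_{m+1}=0$. The dual constraint of $\xi_j$ gives $\nu_j\le h_j+\nu_{j+1}$, and so $\nu_j\le H$. If the multiplier $\eta_0$ of the last constraint is positive, then $\xi_0=1$. The dual constraint of $\xi_0$ is then tight, which gives $W\eta_0\le r^2+r\nu_1\le2$. Thus every component of $(\xi,\eta)$ other than $\xi_0$ is at most $2/W\le1/n$. $\square$

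LEMMA 5.3. *Let $(x,\theta)\in\mathcal N_\kappa$ with $\theta_-\le\theta\le\theta_+$, and let $\mu=\phi(\theta)$.*

(a) *We have $|r\xi_0-r^3/\mu|\le2H$.*

(b) *If $z_0\le H$, then $|z_m-F_m(z_0)|<h/2$.*

PROOF. There are $s\ge0$ and $\rho$ with $f(x)=s-\mu x-\rho$, $x^Ts\le\omega$ and $\|\rho\|\le\omega$. Monotonicity and Lemma 5.2 give

$$0\le(x-x^*)^T(f(x)-f(x^*))\le\omega-\mu\|x\|(\|x\|-2)+\omega(\|x\|+2).$$

Since $\omega\le\mu/2$, it follows that $\|x\|\le3$. Hence $f(x)\ge-4e$, and the numbers in Lemma 5.1 satisfy $l_j\ge-4/W$. That lemma yields

$$\sum_{j=1}^mh_jz_j\ge V(z_0)+h|z_m-F_m(z_0)|-8H/W.\tag{15}$$

Let $\zeta\in[0,1]$ and $\bar x=(\xi(\zeta),0)$, so that $\|\bar x\|\le2$. By (11) and the feasibility of $\xi(\zeta)$,

$$\hat c^T(\xi-\xi(\zeta))\le(x-\bar x)^Tf(x)\le\omega-\mu x^T(x-\bar x)+5\omega.$$

Completing squares in the other components shows that $x^T(x-\bar x)\ge\xi_0(\xi_0-\zeta)-m/W^2$. We also have $8H/W+m/W^2\le\omega$. Combining these inequalities with (15), we obtain

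$$(\mu\xi_0-r^2)(\xi_0-\zeta)+V(z_0)-V(r\zeta-\beta)+h|z_m-F_m(z_0)|\le7\omega.\tag{16}$$

(a) Take $\zeta=r^2/\mu$, which lies in $[0,1]$, and put $Z=r|\xi_0-\zeta|$. Since $\mu\ge r^2$, (16) gives $Z^2-HZ\le7\omega\le H^2$. Hence $Z\le2H$.

(b) If $z_0\le H$, then $\xi_0\le1$ by (13). Taking $\zeta=\xi_0$ in (16) gives $|z_m-F_m(z_0)|\le7\omega/h\le7h/16$. $\square$

PROOF OF THEOREM 5.1. The bound on $n$ follows from (12). The numbers $h$, $r$, $W$ are powers of two with $4\sqrt\varepsilon\le h\le r\le1$ and $1\le W\le4n/\varepsilon$. The numbers $\beta$ and $h_j$ are multiples of $h$ in $[0,1]$. Together with Lemma 5.2, this proves (a).

A tracking contains an arc that runs from $\theta=\theta_+$ to $\theta=\theta_-$ with $\theta$ staying in $[\theta_-,\theta_+]$. By Lemma 5.3(a) and (13), $z_0\le0$ at the beginning of this arc and $z_0\ge H$ at its end. Let $\alpha_i$ be the first time on the arc at which $z_0=ih$, for $0\le i\le2^m$. These times increase with $i$.

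By induction on $j$, the number $F_j(ih)$ is a multiple of $h$ in $[0,h_j]$. Since $h_j/h$ is even for $j<m$ and $h_m=h$, we have $F_m(ih)=h$ for even $i$ and $F_m(ih)=0$ for odd $i$. By Lemma 5.3(b), the function $z_m(\alpha)-h/2$ has strictly alternating signs at $\alpha_0,\dots,\alpha_{2^m}$.

This function is a polynomial of degree at most $D$ on each piece. For $i<2^m$, its first zero after $\alpha_i$ lies in $(\alpha_i,\alpha_{i+1})$ and is a root of one of these polynomials that is not identically zero. Thus $KD\ge2^m$, and (12) gives (b). $\square$

**6. The threshold and examples.** We can now characterize the schedules that have polynomial complexity.

THEOREM 6.1. *For a strict schedule $\phi$, the following statements are equivalent.*

(a) *There is $k\ge0$ such that $\phi(\theta)=O(\theta\log^k(1/\theta))$ as $\theta\to0$.*

(b) *For the problems satisfying Condition* 1.1, *the number of iterations of Algorithm* 3.1 *is bounded by a polynomial in $N$, $\tau$, $L$ and $\log(t_0/\varepsilon)$.*

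(c) *There is a polynomial $P$ with the following property. For every $\varepsilon\in(0,1/2)$, every problem* (11) *with rational data of total bit length $\ell$ and a solution with $\|x^*\|_\infty\le1$ has a $(\kappa,D)$-tracking down to $\varepsilon$ with $K$ pieces, where $\kappa,D,K\le P(\ell+\log(1/\varepsilon))$.*

PROOF. By (9) and Theorem 4.1(a), statement (a) implies (b). For the problems in (c) we have $\tau=L=0$, $N\le2n$ and $\log t_0=O(\ell)$. Hence (b) implies (c) by Corollary 3.1.

Assume (c). We may suppose that $P$ is increasing and at least one on $[0,\infty)$. The problems of Theorem 5.1 satisfy $\ell+\log(1/\varepsilon)\le C_0\log^3(1/\varepsilon)$, where $C_0$ does not depend on $\kappa$. Given $\theta\le1/2$, take

$$\theta_+=\theta,\qquad \varepsilon=\theta/4,\qquad \kappa=P(C_0\log^3(1/\varepsilon)).$$

The sets $\mathcal N_\kappa$ grow with $\kappa$. Thus either $G<2^{11}$, or Theorem 5.1 and (c) give $2^{-11}G<KD\le\kappa^2$. In both cases

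$$\sqrt{\phi(\theta)}-\sqrt{\phi(\theta/4)}\le2^{11}\kappa^{5/2}\sqrt\theta\le C_1\sqrt\theta\,\log^{k_1}(1/\theta),$$

where $C_1$ and $k_1$ depend only on $P$. Apply this to $\theta,\theta/4,\theta/16,\dots$ and add. Since $\phi$ is continuous and $\phi(0)=0$,

$$\sqrt{\phi(\theta)}\le C_1\sqrt\theta\sum_{j\ge0}2^{-j}\log^{k_1}(4^j/\theta)=O\big(\sqrt\theta\,\log^{k_1}(1/\theta)\big).$$

This is (a). $\square$

EXAMPLE 6.1. Let $\phi(\theta)=\theta^p$ with $0<p<1$. Then

$$\Lambda(\varepsilon)=\frac p{1-p}\big(\varepsilon^{-(1-p)/2}-1\big).$$

For small $\varepsilon$, apply Theorem 5.1 with $\theta_+=4\varepsilon$ and $\kappa=6\log_2(1/\varepsilon)$, so that $\kappa\ge4n$. Then

$$G=\frac{2^p-1}{2\sqrt\kappa}\,\varepsilon^{-(1-p)/2}.$$

On the resulting linear program, $N$ and $T$ are $O(\log(1/\varepsilon))$. The least number of segments of a polygonal tracking in $\mathcal N_\kappa$, and the number of iterations of Algorithm 3.1, therefore both lie between

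$$c_p\,\frac{\varepsilon^{-(1-p)/2}}{\sqrt{\log(1/\varepsilon)}}\qquad\text{and}\qquad C_p\,\varepsilon^{-(1-p)/2}\log(1/\varepsilon),$$

where $c_p,C_p>0$ depend only on $p$. Here $n$ is of order $\log(1/\varepsilon)$. The number of steps is thus exponential in $n$, although the bit length of the data is polynomial in $n$.

EXAMPLE 6.2. The strict schedule $\phi(\theta)=\theta(1+\log(1/\theta))$ satisfies $\theta/\phi(\theta)\to0$, and (9) gives $\Lambda(\varepsilon)=O(\log^{3/2}(1/\varepsilon))$. Polynomial complexity is therefore compatible with the hypothesis under which Zhao and Li prove convergence to the least 2-norm solution.

That convergence is necessarily slow on some problems. Let $n=1$ and $f\equiv0$, for which the least 2-norm solution is $0$. System (2) reads $\mu x^2+tbx=t$, so

$$x(\theta)=\frac2{b+\sqrt{b^2+4\mu/t}}\ge\frac1{3/2+\sqrt{\phi(\theta)/\theta}}.$$

For every schedule satisfying the statements of Theorem 6.1, this error decays no faster than a negative power of $\log(1/\theta)$.

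The difficulty in Example 6.2 disappears if the schedule may depend on the required accuracy. An interval on which $\phi$ is constant contributes nothing to $\Lambda$, and the algorithm can stop before $\phi$ decreases again.

THEOREM 6.2. *Let Condition* 1.1 *hold with $\tau=0$, let $\|f(e)\|_\infty\le1$, and let $x^*$ be the least* 2*-norm solution. For $\gamma\in(0,1/2]$ put*

$$\phi(\theta)=\max\{\theta,\min\{\gamma,\theta^{1/3}\}\},\qquad \varepsilon=\gamma^3.$$

*Then Algorithm* 3.1 *stops after $O((1+L)\sqrt N\log(1/\gamma))$ iterations with a pair $(x,s)>0$ such that*

$$x^Ts\le4n\gamma^3,\qquad \|s-f(x)\|\le3\gamma\sqrt N,\qquad \|x\|^2\le\|x^*\|^2+12N\gamma^2.$$

*These points $x$ converge to $x^*$ as $\gamma\to0$.*

PROOF. The schedule equals $\gamma$ on $[\varepsilon,\gamma]$ and $\theta$ on $[\gamma,1]$. Hence $\Lambda(\varepsilon)=\frac12\log(1/\gamma)$, and Theorem 4.1(b) gives the number of iterations and the first inequality.

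At termination $\mu=\gamma$ and $t\le2\gamma^3$, so (5) gives the third inequality. In particular $\|x\|\le2\sqrt N$, and therefore

$$\|s-f(x)\|\le2\gamma\sqrt N+3\gamma^3\sqrt n\le3\gamma\sqrt N.$$

As $\gamma\to0$, the points $x$ stay bounded, and each accumulation point is a solution of norm at most $\|x^*\|$. The solution set of a monotone problem is convex, so that point is $x^*$. $\square$

**7. Conclusions.** For solvable smooth $P_*$ problems satisfying the scaled Lipschitz condition, the trajectory of Zhao and Li has polynomial iteration complexity exactly when the Tikhonov parameter exceeds the homotopy parameter by at most a polylogarithmic factor. Beyond this threshold, neither wide neighborhoods nor higher-order arcs restore a polynomial bound, even for linear programs. The schedule $\phi(\theta)=\theta$ gives a square-root bound from an infeasible start for normalized $P_*$ problems. For monotone problems, the same order holds on the unregularized infeasible central path.

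The proof of the last fact uses monotonicity in Lemma 3.1(b). We do not know whether it extends to $P_*$-matrices, or whether regularization is needed there to obtain the factor $\sqrt n$. General $P_0$ problems are not covered by our upper bounds.
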